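# REWARD TRANSFER FROM UNRELIABLE EXPERTS VIA THE STRUCTURAL ANGLES OF IRL GRADIENT SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees of exact reward transfer in inverse reinforcement learning (IRL) assume that the model of the expert is correct at every state. We study experts who behave arbitrarily on an unknown set of states. The setting is a finite entropy-regularized MDP whose shaping spaces are known, for example from exact IRL gradients. We show that the structural zero angles between gradient spaces act as the parity checks of an error-correcting code. For two experts and generic transition laws, their number determines exactly how many adversarially chosen states can be tolerated while recovering the reward on the others.

Our main result is a polynomial-time decoder for corruptions with random locations and adversarial content. For generic laws, it recovers the whole reward up to a constant, with high probability, at any fixed corruption rate below $1/2$. This requires the numbers of experts, actions and states to be at least logarithmic in the problem size. When $\log|\mathcal S|\ll|\mathcal A|=|\mathcal S|^{o(1)}$, the number of experts is optimal, including its leading constant. With few actions, a constant rate is still tolerated if the shaping spaces are locally defined and logarithmically many disjoint groups of experts satisfy the usual rank condition.

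## 1 INTRODUCTION

IRL infers a reward from demonstrations, in the hope that it will remain useful when the dynamics change. One environment determines the reward only up to potential shaping (Ng et al., 1999). Several environments remove this ambiguity under a rank condition (Cao et al., 2021; Rolland et al., 2022). Schlaginhaufen & Kamgarpour (2024) made that condition quantitative through the second principal angle between shaping spaces, and Villin et al. (2026) give transfer bounds for active IRL.

Anonymous (2027) showed that these angles can be read from IRL gradients, which represent the orthogonal complements of the shaping spaces. Passing to complements creates $q=|\mathcal S|(|\mathcal A|-2)$ additional zero angles. That work regards them as unrelated to transfer and removes them.

These guarantees depend on the model of the expert, and IRL is sensitive to errors in that model (Skalse & Abate, 2024). Existing analyses of suboptimal experts add a misspecification term to the transfer error (Schlaginhaufen & Kamgarpour, 2024), or return a set of feasible rewards (Poiani et al., 2024; Kim et al., 2026). Voting on actions does not help. The experts face different dynamics, and a mistaken belief about one state can change an expert's policy everywhere. *Can an exactly transferable reward be learned when every expert is wrong on a constant fraction of the states, and nobody knows which?*

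The discarded angles make this possible. Each is a reward direction measured by both experts, so each gives a consistency check.

Using these checks efficiently is harder. Decoding by linear programming (Candès & Tao, 2005) needs codewords whose mass is spread out, whereas shaping functions are often concentrated near one state. The closest results for general designs are those of Diakonikolas et al. (2021), who rescale scalar equations, and Chen et al. (2021), who impose a spectral constraint on the discarded equations. These works treat equations that are corrupted independently. In IRL a whole state is corrupted at once, and *there are more unknowns than independently corrupted units*. We build on both ideas and show that the states can be rescaled suitably under a condition on ranks alone.

Our contributions are the following.

- **Limits of correction.** For two experts and generic laws, $t<|\mathcal S|/2$ adversarial states can be tolerated if and only if $2|\mathcal A|t\le q+1$ (Theorem 1). For arbitrary laws, the tolerable rates of random corruption and random deletion agree up to a square and logarithms (Theorem 2). These two results do not bound running time.
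- **Efficient decoding.** We give a polynomial-time decoder for randomly located corruptions. Its failure probability decays exponentially in a rank-based redundancy parameter, with no incoherence assumption (Theorems 3 and 4).
- **Exact transfer.** We bound this redundancy for generic laws with many actions, and for local laws with any number of actions (Theorem 5). In the first case we obtain a sharp threshold for the number of experts when $\log|\mathcal S|\ll|\mathcal A|=|\mathcal S|^{o(1)}$ (Corollary 1).

## 2 PROBLEM FORMULATION AND CORRUPTION MODEL

**Regularized IRL.** Let $S=|\mathcal S|\ge2$, $A=|\mathcal A|\ge2$, $D=SA$ and $\gamma\in(0,1)$. Experts $k=0,\dots,K-1$, with $K\ge2$, act under transition laws $P^k$. With $(Ev)(s,a)=v(s)$, put
$$B_k=E-\gamma P^k,\qquad \mathcal U_k=\operatorname{im}B_k .$$
Write $y_k(s,a)=\log\pi_k(a\mid s)$ for the recorded policy. It is soft-optimal for $r\in\mathbb R^D$, at unit temperature, exactly when some $v_k\in\mathbb R^S$ satisfies
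$$y_k(s,\cdot)=r(s,\cdot)-(B_kv_k)(s,\cdot)\tag{1}$$
at every state. A reward known up to a constant gives the correct policy under every transition law.

A group of experts satisfies the *rank condition* if their spaces $\mathcal U_k$ intersect in $\mathbb R\mathbf 1$. For a pair, this says that the second principal angle is positive. A property holds for *generic* laws if it holds outside a proper algebraic subset of all tuples of laws.

**Corrupted Sites.** A *site* is a pair $(k,s)$. We assume only that there exist $v_0,\dots,v_{K-1}$ for which (1) holds outside an unknown set $C$ of sites. On $C$ the data are arbitrary, with infinite entries replaced by finite ones.

This covers falsified records. It also covers experts who plan with a wrong reward or wrong transition probabilities on $C$, and whose errors therefore spread through $v_k$.

In the *two-expert setting*, a site is instead a state, and corrupting it affects both experts. There the goal is to output $\hat r$ such that $\hat r-r$ is constant outside $C$.

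**Random Corruption.** A $p$*-random set* contains each site independently with probability $p$. Under *corruption at rate* $p$, the set $C$ is contained in a $p$-random set. The transition laws are fixed beforehand. The reward and the corrupted data may be chosen after seeing this set.

**Gradient Access.** Our decoders use the laws only through the spaces $\mathcal U_k$, since any basis of $\mathcal U_k$ can replace $B_k$. Let $J$ be the known reward Jacobian, and suppose $\mathcal U_k^\perp\subseteq\operatorname{im}J$. If a matrix $G_k$ of exact IRL gradients spans $J^\top\mathcal U_k^\perp$, as in the ideal model of Anonymous (2027), then
$$\mathcal U_k^\perp=\operatorname{im}\big((J^\top)^+G_k\big).$$
We do not need that work's assumption that $J$ nearly preserves the identifiable spaces.

**Block Systems and Redundancy.** A *block system* consists of vector equations $d_j=X_jx$ for an unknown $x\in\mathbb R^n$. A set $T$ of blocks is *identifying* if the stacked matrix $X_T$ is injective. The system has *redundancy at least* $\lambda\ge1$ if there is a random identifying set $T$ such that
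$$\Pr(j\in T)\le1/\lambda\quad\text{for every }j.\tag{2}$$
For example, $\lambda$ disjoint identifying sets suffice.

Adding $c$ to every $v_k$ and $(1-\gamma)c$ to $r$ preserves (1). We remove this freedom in the following two systems.

- The *joint system* has the blocks (1). Its unknown is $(r,v_0,\dots,v_{K-1})$ with $\mathbf 1^\top r=0$, so $n=S(A+K)-1$.
- The *pair system* has unknown $(v_0,v_1)$ with $\mathbf 1^\top B_0v_0=0$, so $n=2S-1$. Its blocks are
$$(y_1-y_0)(s,\cdot)=(B_0v_0-B_1v_1)(s,\cdot).\tag{3}$$
An estimate $\hat v_0$ gives the reward estimate $\hat r=y_0+B_0\hat v_0$.

## 3 STRUCTURAL ANGLES AS PARITY CHECKS

This section determines what can be corrected when computation is free. The proofs are in Appendix A.

### 3.1 Adversarial Locations

By (3), reliable experts produce a word $y_1-y_0$ of the linear code $\mathcal U_0+\mathcal U_1$. The parity checks of this code form the space $\mathcal U_0^\perp\cap\mathcal U_1^\perp$. Under the rank condition its dimension is $q+1$, where $q=S(A-2)$.

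**Theorem 1 (Exact Correction Radius).** *Consider the two-expert setting with generic laws, and let $t<S/2$. A decoder that succeeds whenever $|C|\le t$ exists if and only if*
$$2At\le q+1.$$

The tolerable fraction is thus about $1/2-1/A$. With four actions, a quarter of the states may be corrupted.

### 3.2 Arbitrary Transition Laws

Let $\Phi$ be a linear map on rewards. It may be the difference of two entries, or the projection onto $\mathcal U_{P^\star}^\perp$, which determines the policy in a target environment $P^\star$. A set $F$ of sites *hides* $\Phi$ if the homogeneous version of (1), imposed outside $F$, has a solution with $\Phi r\ne0$. In other words, deleting $F$ leaves $\Phi r$ undetermined.

**Theorem 2 (Corruption versus Missing Data).** *Fix any transition laws, and let $N$ be the number of sites, in either setting. Suppose that a $\rho$-random set hides $\Phi$ with probability at most $1/2$. Then some decoder recovers $\Phi r$ under corruption at rate $p$, with failure probability at most*
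$$c_0\sqrt p\,\log N/\rho,$$
*where $c_0$ is an absolute constant.*

Conversely, no decoder can always be correct when $C$ hides $\Phi$. So if $\rho$ is the deletion threshold, the corruption threshold lies between a constant multiple of $(\rho/\log N)^2$ and $\rho$.

## 4 OBSTACLES TO RECOVERY

### 4.1 Too Few Experts

Recovering the reward at every state requires many experts. Let $\operatorname{kl}(a,p)$ be the relative entropy between Bernoulli laws, and put
$$I(p)=\operatorname{kl}(\tfrac12,p)=-\tfrac12\log\big(4p(1-p)\big).$$

**Proposition 1 (Lower Bound).** *Fix any transition laws and $0<p\le1/2$. There is a distribution of rewards and corruptions at rate $p$ under which every estimator recovers $r$ up to a constant with probability at most*
$$\exp\Big(-\frac{\sqrt p\,S\,e^{-KI(p)}}{2(K+1)}\Big).$$
*At $p=1/2$, this probability is at most $2^{-S}$ for every $K$.*

The proof is in Appendix B.

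### 4.2 Concentrated Codewords

If $P^0$ does not depend on the action, then $\mathcal U_0=\operatorname{im}E$ contains the indicator of a single state. For nearby generic laws, some codewords therefore have almost all their norm on one state. Laws near a gridworld similarly have codewords concentrated on a few neighboring states.

Theorem 1 still applies to such laws, but the information that permits correction sits in very small coefficients. An efficient decoder needs a geometry in which that information is visible.

## 5 LEVERAGE-CALIBRATED RECOVERY

Our decoder has two stages. The first changes the metric within each block so that no block dominates any direction. The second discards blocks subject to a spectral budget. The proofs are in Appendix C.

Rescale the system so that its stacked matrix satisfies $\|X\|\le1$, and let $m$ be its number of rows. Let $\sigma>0$ be the least singular value of $X_T$, minimized over the sets $T$ that occur in (2). The decoder takes $\lambda$, $\varepsilon\in(0,1)$ and $\beta\in(0,1/2)$ as inputs. It needs neither $\sigma$ nor the identifying sets.

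**Stage 1: Calibration.** Start from $\Sigma_j=I$ and compute
$$Q=\sum_jX_j^\top\Sigma_j^{-1}X_j,\qquad \Sigma_j^+=I+(1-\varepsilon)\lambda\,X_jQ^{-1}X_j^\top.\tag{4}$$
Stop if $(1-\varepsilon)\Sigma_j^+\preceq\Sigma_j$ for all $j$. Otherwise replace every $\Sigma_j$ by $\Sigma_j^+$ and repeat. On stopping, define
$$\bar X_j=\Sigma_j^{-1/2}X_jQ^{-1/2},\qquad \bar d_j=\Sigma_j^{-1/2}d_j,\qquad M_j=\bar X_j^\top\bar X_j .$$
These matrices satisfy $\sum_jM_j=I$.

This iteration is a regularized relative of Forster's transform and of operator scaling (Forster, 2002; Garg et al., 2018). The passage from disjoint identifying sets to random subsets is in the spirit of matroid sampling (Karger, 1998).

**Theorem 3 (Calibration from Redundancy).** *Suppose the redundancy is at least $\lambda$, and put*
$$\Lambda=\Big(\frac{4\lambda}{\varepsilon\sigma^2}\Big)^{1+2\varepsilon^{-1}\log n}.$$
*Stage 1 stops after at most $\varepsilon^{-1}m\log(1+\lambda\Lambda)$ updates. Its output satisfies*
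$$\|M_j\|\le\frac1{(1-\varepsilon)^2\lambda}\quad\text{for all }j,\qquad \|Q^{-1}\|\le\Lambda .$$

The bound is on the operator norm of $M_j$. In the joint and pair systems the average trace of $M_j$ exceeds one, so ordinary leverage scores cannot be made small.

**Stage 2: Decoding.** Put $L_j=[\bar X_j,\,-\bar d_j]$. Over symmetric $(n+1)\times(n+1)$ matrices $Z$ and $Z_j$, solve
$$\begin{aligned}\text{minimize}\quad&\sum_j\operatorname{tr}\big(L_j(Z-Z_j)L_j^\top\big)\\ \text{subject to}\quad&0\preceq Z_j\preceq Z,\qquad \sum_jZ_j\otimes M_j\preceq\beta\,Z\otimes I,\\ &Z_{n+1,n+1}=1,\qquad \operatorname{tr}Z\le2+2\|\bar d\|^2 .\end{aligned}\tag{5}$$
If the last column of $Z$ is $(z,1)$, return $\hat x=Q^{-1/2}z$. Program (5) is an explicit block form of the spectrally constrained relaxation of Chen et al. (2021).

**Proposition 2 (Decoding beyond $45^\circ$).** *Suppose that a set $F$ of blocks satisfies*
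$$\Big\|\sum_{j\in F}M_j\Big\|\le\beta,\qquad \sum_{j\notin F}\|d_j-X_jx\|^2\le\nu^2 .$$
*Then the optimum of (5) is at most $\nu^2$. Every feasible point with value at most $\omega^2$ gives*
$$\|Q^{1/2}(\hat x-x)\|\le\frac{\omega+\nu}{\sqrt{1-2\beta}} .$$

The norm $\|\sum_{j\in F}M_j\|$ is the squared cosine of the smallest principal angle between the calibrated code and the coordinates of $F$. So decoding succeeds when this angle exceeds $45^\circ$ by a known margin.

We next allow a block to read several sites. A block is *clean* if it reads no corrupted site.

**Theorem 4 (Recovery under Random Corruption).** *Suppose the redundancy is at least $\lambda$. Suppose also that each block reads at most $b$ sites, and each site is read by at most $b$ blocks. Let $bp<\beta<1/2$. Under corruption at rate $p$, except with probability at most*
$$n\exp\big(-(1-\varepsilon)^2\lambda\,\operatorname{kl}(\beta/b,p)\big),\tag{6}$$
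*the following holds for all $x$ and all data. If the clean blocks have total squared residual at most $\nu^2$ at $x$, then*
$$\|\hat x-x\|\le2\nu\sqrt{\Lambda/(1-2\beta)} .$$
*In particular, $\hat x=x$ when the clean blocks are exact.*

**Remark 1 (Running Time and Noise).** Program (5) has polynomial size and a bounded feasible set. The point $Z=\operatorname{diag}(I/(2n),1)$, $Z_j=\beta Z/2$ is strictly feasible. The ellipsoid method therefore solves it in time polynomial in its size and the number of digits requested (Grötschel et al., 1988).

For rational $X$, the quantity $\log(1/\sigma)$ is polynomial in the encoding length. So, for fixed $\varepsilon$ and $\beta$, the whole decoder uses polynomially many arithmetic operations, however small the principal angles are. This is what we mean by polynomial time. The term $\nu$ accounts for sampling error at reliable sites.

## 6 CONSEQUENCES FOR REWARD TRANSFER

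Call $\mathcal U_k$ *$b$-local* if it is the kernel of a matrix $R_k$ whose rows split into blocks, with each block reading at most $b$ states and each state read by at most $b$ blocks. The *local system* consists of the blocks of $R_ky_k=R_kr$, with unknown $r\perp\mathbf 1$.

**Theorem 5 (Exact Recovery from Unreliable Experts).** *Under corruption at a fixed rate $p<1/2$, the decoder has the following guarantees.*

**(a)** *For generic laws, it recovers $r$ up to a constant, except with probability at most*
$$S(A+K)\exp\big(-(1-2p)^2\min\{K,A,S\}/64\big).$$

**(b)** *In the two-expert setting with generic laws, it recovers $r$ up to a constant on all uncorrupted states, except with probability at most*
$$2S\exp\big(-(1-2p)^2\min\{A,S\}/48\big).$$

**(c)** *Let $A\ge2$ be arbitrary. Suppose every $\mathcal U_k$ is $b$-local, with $R_k$ given, and that $\lambda$ disjoint groups of experts each satisfy the rank condition. If $p\le1/(5b)$, it recovers $r$ up to a constant, except with probability at most $D\exp(-\lambda/(30b))$.*

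In (a) and (c), the recovered reward transfers exactly to every transition law.

Part (c) covers bounded-degree environments in which the agent can wait in place. It also covers a periodic, four-action version of the WindyGridWorld used by Anonymous (2027). Appendix E verifies both claims.

**Corollary 1 (Sharp Number of Experts).** *Fix $p\in(0,1/2)$ and $\zeta\in(0,1)$. Let $S\to\infty$, with $A/\log S\to\infty$ and $A=S^{o(1)}$.*

- *If $K\ge(1+\zeta)\log S/I(p)$, then for generic laws the reward can be recovered up to a constant in polynomial time, with probability tending to one.*
- *If $K\le(1-\zeta)\log S/I(p)$, then for all laws, every estimator fails with probability tending to one on the instances of Proposition 1.*

This is also the threshold for majority vote when each expert states its reward directly. In this regime, shaping ambiguity and the spread of errors through planning cost no additional experts, to first order.

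For random laws, Stage 2 also handles adversarial locations with a constant number of actions. Draw
$$P^k(s'\mid s,a)=\frac{1+\xi^k_{sa}(s')-\bar\xi^k_{sa}}{S},\tag{7}$$
where the $\xi^k_{sa}(s')$ are independent and uniform on $\{\pm\frac12\}$, and the bar denotes the average over $s'$.

**Corollary 2 (Adversarial Locations in Random Environments).** *Consider the two-expert setting with laws (7). There is an absolute constant $c_1$ such that, with probability at least $1-2e^{-S}$, a polynomial-time decoder succeeds simultaneously for all sets $C$ with $|C|\le(\frac12-c_1/\sqrt A)S$.*

The proofs for this section are in Appendix D.

## AI USE STATEMENT

This manuscript, including its proofs, was written by an AI system.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. The appendices contain the proofs and state the external theorems on which they rely.

# APPENDIX

## A PROOFS OF RESULTS IN SECTION 3

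### A.1 Proof of Theorem 1

**Lemma 1 (Generic Identifying Sets).** *For generic laws, every set $T$ of states with $A|T|\ge2S-1$ is identifying for the pair system.*

*Proof.* Write $p^k_{sa}=P^k(\cdot\mid s,a)$. Row $(s,a)$ of $[B_0,-B_1]$ is
$$g_{sa}=(e_s-\gamma p^0_{sa},\ -e_s+\gamma p^1_{sa}).$$
As the laws range over strictly positive kernels, these rows vary independently over relatively open subsets of the affine space
$$\{(f,f'):\ \mathbf 1^\top f=1-\gamma=-\mathbf 1^\top f'\}.$$
Any such subset spans $\mathcal L=(\mathbf 1,\mathbf 1)^\perp$, which has dimension $2S-1$. Hence each row can be chosen outside any given proper subspace of $\mathcal L$.

Choosing rows one at a time, we can make any $2S-1$ of them independent. Independence is the nonvanishing of a polynomial, so it holds generically for all these finitely many selections. The common kernel of such rows is $\mathbb R(\mathbf 1,\mathbf 1)$, which the normalization removes. ∎

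**Sufficiency.** The inequality $2At\le q+1$ is equivalent to $A(S-2t)\ge2S-1$. The decoder finds any $C'$ with $|C'|\le t$ for which (3) is solvable outside $C'$. Its solution and the true one both satisfy (3) on at least $S-2t$ common states. By Lemma 1 they coincide. So $\hat r-r$ is constant outside $C$.

**Necessity.** Partition the states into $T,C,C'$ with $|C|=|C'|=t$. Suppose $A|T|\le2S-2$. Since $t<S/2$, we can fix $s\in T$. Fix also two actions $a\ne a'$.

*Step 1: an undetected change of reward.* Let $f=(\gamma(p^0_{sa'}-p^0_{sa}),0)\in\mathcal L$. If $p^k_{sa}\ne p^k_{sa'}$ for both $k$, then $f,g_{sa},g_{sa'}$ are independent. Since $A|T|+1\le\dim\mathcal L$, the argument of Lemma 1 shows that $f$ and all the rows of $T$ are generically independent.

There is therefore a vector $(u_0,u_1)$ annihilated by these rows but not by $f$. This means that $B_0u_0=B_1u_1$ on $T$, and that $B_0u_0$ is not constant on $T$.

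*Step 2: a codeword with both signs at every state.* Fix a nonconstant $v_0$. The action average of $B_k$ is $I-\gamma\bar P^k$ for a stochastic matrix $\bar P^k$, so it is invertible. Hence we can choose $v_1$ such that $w=B_0v_0-B_1v_1$ has action average zero at each state.

Each block $w(s,\cdot)$ is a rational function of the laws. It is nonzero when $P^1$ is action-independent and $(P^0v_0)(s,\cdot)$ is nonconstant. So generically every block is nonzero, and thus has entries of both signs. Scale $(u_0,u_1)$ down until $w'=w+B_0u_0-B_1u_1$ has the same property.

*Step 3: data with two explanations.* Let $\delta=w$ on $T\cup C'$ and $\delta=w'$ on $C$. At each state, the intermediate value theorem gives a positive distribution $\pi_0$ with $\sum_a\pi_0(a\mid s)e^{\delta(s,a)}=1$. Put $\pi_1=\pi_0e^\delta$.

These policies satisfy (1) outside $C$ with reward $r=y_0+B_0v_0$. They also satisfy it outside $C'$ with reward $r+B_0u_0$. A decoder that is correct in both cases would make $B_0u_0$ constant on $T$, contradicting Step 1. ∎

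### A.2 Proof of Theorem 2

We use the following form of the theorem of Park & Pham (2024). There is an absolute constant $c_0$ with this property. Let $\mathcal F$ be an increasing family of subsets of $N\ge2$ sites, and suppose a $\rho$-random set belongs to $\mathcal F$ with probability at most $1/2$. Then there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$, and
$$\sum_{U\in\mathcal G}\bar\rho^{\,|U|}\le\frac12,\qquad \bar\rho=\frac{\rho}{c_0\log N}.$$

Apply this to the sets that hide $\Phi$. Every member of $\mathcal G$ is nonempty. Call a set $C'$ *light* if $|C'\cap U|<|U|/2$ for all $U\in\mathcal G$. The union of two light sets contains no member of $\mathcal G$, so it does not hide $\Phi$.

The decoder finds a light $C'$ and a solution $(r',v')$ of (1) outside $C'$, and returns $\Phi r'$. If $C$ is light, such a pair exists. The difference between this solution and the true one solves the homogeneous equations outside $C\cup C'$. Hence $\Phi r'=\Phi r$.

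We may assume $2\sqrt p\le\bar\rho$, since otherwise the claim is trivial after doubling $c_0$. A union bound gives
$$\Pr(C\text{ is not light})\le\sum_{U\in\mathcal G}2^{|U|}p^{|U|/2}\le\frac{2\sqrt p}{\bar\rho}\sum_{U\in\mathcal G}\bar\rho^{\,|U|}\le\frac{\sqrt p}{\bar\rho}.\qquad∎$$

## B PROOF OF PROPOSITION 1

Fix an action $a_1$. Let $\tau_s$ be independent uniform signs, and set $r(s,a)=\tau_s\mathbf 1[a=a_1]$. Let $C$ be $p$-random. Put $\chi_{ks}=-1$ on $C$ and $\chi_{ks}=1$ elsewhere. Let expert $k$ be soft-optimal for the reward $\chi_{ks}r(s,a)$. Then (1) holds outside $C$.

The data are a function of the products $\tau_s\chi_{ks}$, and recovering $r$ up to a constant determines every $\tau_s$. Even when these products are revealed, the Bayes rule is majority vote at each state. Its errors are independent across states, and each has probability at least
$$\frac12\Pr\Big(\operatorname{Bin}(K,p)\ge\frac K2\Big)\ge\frac12\binom K{\lceil K/2\rceil}p^{\lceil K/2\rceil}(1-p)^{\lfloor K/2\rfloor}\ge\frac{\sqrt p\,e^{-KI(p)}}{2(K+1)}.$$
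Taking the product over states proves the bound. At $p=1/2$ the data are independent of $\tau$. ∎

## C PROOFS OF RESULTS IN SECTION 5

### C.1 Proof of Theorem 3

The matrix $Q$ is always invertible, because $X$ is injective. The map $(\Sigma_j)\mapsto(\Sigma_j^+)$ is increasing in the semidefinite order, and $I\preceq\Sigma_j^+$ at the start. By induction, every iterate satisfies
$$I\preceq\Sigma_j\preceq I+(1-\varepsilon)\lambda\,X_jQ^{-1}X_j^\top.\tag{8}$$

Fix an iterate. Let $N_j(t)$ be the number of eigenvalues of $\Sigma_j$ that exceed $t$, and put $N_\Sigma(t)=\sum_jN_j(t)$. Let $N_Q(t)$ be the number of eigenvalues of $Q^{-1}$ that exceed $t$. We bound each count by the other.

**Redundancy bounds $N_Q$.** Let $T$ be an identifying set occurring in (2). Consider the vectors $x$ such that, for every $j\in T$, the vector $X_jx$ is orthogonal to the eigenvectors counted by $N_j(t)$. They form a subspace of codimension at most $\sum_{j\in T}N_j(t)$. On this subspace,
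$$x^\top Qx\ge\|X_Tx\|^2/t\ge\sigma^2\|x\|^2/t .$$
By Courant–Fischer, $N_Q(t/\sigma^2)\le\sum_{j\in T}N_j(t)$. Averaging over $T$ gives
$$N_Q(t/\sigma^2)\le N_\Sigma(t)/\lambda.\tag{9}$$

**The invariant bounds $N_\Sigma$.** Let $t'\ge1$ and $t=4\lambda t'/\varepsilon$. Let $\Pi$ project onto the eigenvectors counted by $N_Q(t')$. Take a unit eigenvector $u$ of $\Sigma_j$ with eigenvalue $\alpha>t$. By (8) and $\|X_j\|\le1$,
$$\alpha\le1+\lambda t'+(1-\varepsilon)\lambda\,u^\top X_jQ^{-1}\Pi X_j^\top u .$$
Divide by $\alpha$, and note that $(1+\lambda t')/t\le\varepsilon/2$. This gives
$$1-\frac\varepsilon2\le(1-\varepsilon)\lambda\operatorname{tr}\big(Q^{-1}\Pi\cdot\alpha^{-1}X_j^\top uu^\top X_j\big).$$
Now sum over all $j$ and over an orthonormal set of such eigenvectors in each block. The matrices $\alpha^{-1}X_j^\top uu^\top X_j$ add up to at most $Q$. Moreover $Q^{-1}\Pi\succeq0$ and $\operatorname{tr}(Q^{-1}\Pi Q)=N_Q(t')$. Therefore
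$$(1-\varepsilon/2)\,N_\Sigma(t)\le(1-\varepsilon)\lambda\,N_Q(t').\tag{10}$$

**Conclusion.** Put $\kappa=4\lambda/(\varepsilon\sigma^2)$. Combining (9) and (10) gives, for all $t'\ge1$,
$$N_Q(\kappa t')\le\frac{1-\varepsilon}{1-\varepsilon/2}\,N_Q(t')\le e^{-\varepsilon/2}N_Q(t').$$
Thus $N_Q(\kappa^i)\le ne^{-i\varepsilon/2}$, which is less than one for $i=\lfloor2\varepsilon^{-1}\log n\rfloor+1$. So $\|Q^{-1}\|\le\Lambda$ at every iterate. By (8), it follows that $\Sigma_j\preceq(1+\lambda\Lambda)I$.

Consequently $\sum_j\log\det\Sigma_j$ stays between $0$ and $m\log(1+\lambda\Lambda)$. When the stopping test fails, some $\Sigma_j^{-1/2}\Sigma_j^+\Sigma_j^{-1/2}$ has an eigenvalue above $(1-\varepsilon)^{-1}$. All eigenvalues of these matrices are at least one. So the update increases the sum by at least $\varepsilon$, which bounds the number of updates.

On stopping, $(1-\varepsilon)^2\lambda X_jQ^{-1}X_j^\top\preceq\Sigma_j$. Hence $\|M_j\|=\|\bar X_j\bar X_j^\top\|\le((1-\varepsilon)^2\lambda)^{-1}$. ∎

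### C.2 Proof of Proposition 2

Put $\bar x=Q^{1/2}x$. Since $\Sigma_j\succeq I$, we have $\sum_{j\notin F}\|\bar d_j-\bar X_j\bar x\|^2\le\nu^2$.

**Feasibility.** Let $x^\circ$ be the least-squares solution of the calibrated equations outside $F$. Its squared residual is at most $\nu^2$, and
$$(1-\beta)\|x^\circ\|^2\le\sum_{j\notin F}\|\bar X_jx^\circ\|^2\le\|\bar d\|^2 .$$
Take $Z=(x^\circ,1)(x^\circ,1)^\top$, with $Z_j=Z$ for $j\in F$ and $Z_j=0$ otherwise. This point is feasible, and its value is at most $\nu^2$.

**Accuracy.** Take a feasible point with value at most $\omega^2$. Define
$$G=[I,-\bar x],\qquad \Delta=GZG^\top,\qquad \Delta_j=GZ_jG^\top .$$
Then $0\preceq\Delta_j\preceq\Delta$. Since $\sum_jM_j=I$,
$$\operatorname{tr}\Delta=\sum_j\operatorname{tr}(\Delta_jM_j)+\sum_{j\in F}\operatorname{tr}\big((\Delta-\Delta_j)M_j\big)+\sum_{j\notin F}\operatorname{tr}\big((\Delta-\Delta_j)M_j\big).\tag{11}$$

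For the first sum, conjugate the tensor constraint in (5) by $G\otimes I$, and evaluate it on the vector $\sum_ie_i\otimes e_i$. This bounds the sum by $\beta\operatorname{tr}\Delta$.

The second sum is at most $\operatorname{tr}(\Delta\sum_{j\in F}M_j)\le\beta\operatorname{tr}\Delta$.

The third sum is the square of the seminorm
$$(Y_j)\longmapsto\Big(\sum_{j\notin F}\operatorname{tr}\big(Y_j(Z-Z_j)Y_j^\top\big)\Big)^{1/2},$$
evaluated at $Y_j=\bar X_jG=L_j+[0,\ \bar d_j-\bar X_j\bar x]$. The first summand has seminorm at most $\omega$. The second has seminorm at most $\nu$, because the last diagonal entry of $Z-Z_j$ is at most one.

So (11) gives $(1-2\beta)\operatorname{tr}\Delta\le(\omega+\nu)^2$. Finally, $Z\succeq(z,1)(z,1)^\top$ by the Schur complement. Therefore $\|z-\bar x\|^2\le\operatorname{tr}\Delta$. ∎

### C.3 Proof of Theorem 4

Put $\mu=((1-\varepsilon)^2\lambda)^{-1}$. For each site $i$, let $H_i$ be the sum of $M_j$ over the blocks that read $i$. Stage 1 does not use the data, so these matrices are deterministic. By Theorem 3,
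$$0\preceq H_i\preceq b\mu I,\qquad \sum_iH_i\preceq bI .$$
Let $\eta_i$ indicate membership in the $p$-random set. The set $F$ of blocks that are not clean satisfies $\sum_{j\in F}M_j\preceq\sum_i\eta_iH_i$.

For independent symmetric matrices $Y_i$ and $\vartheta>0$, Theorem 3.6 of Tropp (2012) states that
$$\Pr\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge\beta\Big)\le e^{-\vartheta\beta}\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{\vartheta Y_i}\Big).$$
Take $Y_i=\eta_iH_i$ and $\vartheta=u/(b\mu)$ with $u>0$. The function $g(u)=\log(1-p+pe^u)$ is convex and vanishes at zero. Applying this to the eigenvalues of $H_i$ gives
$$\log\mathbb Ee^{\vartheta Y_i}=g(\vartheta H_i)\preceq g(u)\,H_i/(b\mu).$$
The probability is therefore at most $n\exp(-(u\beta/b-g(u))/\mu)$. Optimizing over $u$ gives (6).

Outside this event, Proposition 2 applies with $\omega=\nu$, for every $x$ and all data. The bound $\|Q^{-1}\|\le\Lambda$ completes the proof. ∎

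## D PROOFS OF RESULTS IN SECTION 6

### D.1 Proof of Theorem 5

**Pair system.** Let $T_0$ be a uniformly random set of $\lceil(2S-1)/A\rceil$ states. By Lemma 1 it is identifying. So the pair system has redundancy at least some $\lambda$ with $1/\lambda\le2/A+1/S$.

**Joint system.** Choose also a uniformly random expert $k_0$. Take all sites of expert $k_0$, together with the sites of all experts at the states of $T_0$.

Consider a homogeneous solution on these sites. For each $k\neq k_0$, it satisfies $B_kv_k=B_{k_0}v_{k_0}$ on $T_0$. By the proof of Lemma 1, all the $v_k$ equal the same constant vector. The sites of $k_0$ then make $r$ constant, and the normalization makes the solution zero. So this set is identifying, and we may take
$$\frac1\lambda\le\frac1K+\frac2A+\frac1S.\tag{12}$$

For (a) and (b), apply Theorem 4 with $b=1$, $\varepsilon=1/4$ and $\beta=p/2+1/4$. Pinsker's inequality gives $\operatorname{kl}(\beta,p)\ge(1-2p)^2/8$. So (6) is at most $n\exp(-\lambda(1-2p)^2/16)$. It remains to substitute $\lambda\ge\min\{K,A,S\}/4$ for (a), and $\lambda\ge\min\{A,S\}/3$ for (b).

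**Local system.** Since $R_kB_k=0$, a block of $R_ky_k=R_kr$ holds whenever it reads no corrupted site. The blocks of a group that satisfies the rank condition form an identifying set. So the redundancy is at least $\lambda$.

Take $\beta=2/5$ and $\varepsilon=1/4$, and put $p_0=1/(5b)$. Then
$$\operatorname{kl}(\beta/b,p)\ge\operatorname{kl}(2p_0,p_0)\ge(2\log2-1)p_0\ge\frac1{15b}.$$
Theorem 4 now gives (c). ∎

### D.2 Proof of Corollary 1

For the first claim, keep only $K=\lceil(1+\zeta)\log S/I(p)\rceil$ experts. By (12), we may take $\lambda=(1-o(1))K$. Also $\log n=(1+o(1))\log S$. Fix $\varepsilon$ small and $\beta$ close to $1/2$, so that
$$(1+\zeta)(1-\varepsilon)^2\operatorname{kl}(\beta,p)>I(p).$$
Then (6) tends to zero.

For the second claim, $Se^{-KI(p)}/(K+1)\ge S^\zeta/(K+1)$ tends to infinity, and Proposition 1 applies. ∎

### D.3 Proof of Corollary 2

Form $h=\lfloor A/2\rfloor$ disjoint pairs of actions. At each state, subtract the two equations of (3) belonging to each pair. Constants in $v_0$ and $v_1$ cancel, so we take both to have mean zero. The resulting rows are
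$$\frac\gamma S\big(\xi^0_{sa'}-\xi^0_{sa},\ \xi^1_{sa}-\xi^1_{sa'}\big),$$
restricted to a space of dimension $2S-2$. After a common rescaling, they are independent, isotropic and subgaussian with an absolute constant.

For $m'$ such rows in dimension $n$, Theorem 5.39 of Vershynin (2012) places the extreme singular values within $\sqrt{m'}\pm(c\sqrt n+u)$, except with probability $2e^{-c'u^2}$. Take $u$ to be a large multiple of $\sqrt S$, and use a union bound over the $2^S$ sets of states. Set $\Sigma_j=I$, skipping the iteration in Stage 1. With probability at least $1-2e^{-S}$, every set $C$ then satisfies
$$\Big\|\sum_{s\in C}M_s\Big\|^{1/2}\le\frac{\sqrt{|C|/S}+c_2/\sqrt A}{1-c_2/\sqrt A},$$
where $c_2$ is an absolute constant.

Let $c_1=5c_2$. We may assume $c_1/\sqrt A\le1/2$, since otherwise the claim is empty. If $|C|/S\le1/2-c_1/\sqrt A$, then $\sqrt{|C|/S}\le(1-c_1/\sqrt A)/\sqrt2$. The right side above is then at most $(1-c_2/\sqrt A)/\sqrt2$.

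Proposition 2, with $\beta$ equal to the square of this number, recovers $v_0$ up to a constant. Hence $\hat r-r$ is constant outside $C$. ∎

## E EXAMPLES OF LOCAL SHAPING SPACES

If $W_kB_k=I$, then $R_k=I-B_kW_k$ has kernel $\mathcal U_k$. So it suffices to find a local left inverse $W_k$ of a local $B_k$.

**Environments with a Waiting Action.** Suppose action $a_0$ leaves every state unchanged. Take $W_kf=f(\cdot,a_0)/(1-\gamma)$. The rows of $R_k$ at state $s$ then read only $s$ and its successors. If each state has at most $b-1$ other successors and at most $b-1$ other predecessors, then $\mathcal U_k$ is $b$-local.

**Periodic WindyGridWorld.** The states form a square torus of odd side. The four actions are the unit shifts $\mathsf X^{\pm1}$ and $\mathsf Y^{\pm1}$. After each move, a horizontal or vertical wind adds one step with probability $w$.

For horizontal wind, the rows of $B_k$ for the two horizontal actions are
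$$B^\pm=I-\gamma\mathsf X^{\pm1}\big((1-w)I+w\mathsf X\big).$$
They satisfy $B^+-\mathsf X^2B^-=I-\mathsf X^2$. The polynomials $1-x^2$ and $1-\gamma x(1-w+wx)$ are coprime, since the second does not vanish at $\pm1$. Bézout's identity therefore gives a left inverse of bounded radius. The same argument covers vertical wind and $w=0$. So $\mathcal U_k$ is $b$-local for an absolute constant $b$.

Now consider a group of three environments: one windless, one with horizontal wind $w>0$, and one with vertical wind $w'>0$. At a Fourier character $(x,y)$, a common shaping function has coefficients $(1-\gamma z\,g_k)\hat v_k$. Here $z$ ranges over $x^{\pm1},y^{\pm1}$, and
$$g_0=1,\qquad g_1=1-w+wx,\qquad g_2=1-w'+w'y .$$
If $(x,y)\ne(1,1)$, then $z$ takes at least two values, because the side is odd. So both $\hat v_k$ and $g_k\hat v_k$ are independent of $k$. The $g_k$ are not all equal, which forces $\hat v_k=0$. Thus the group satisfies the rank condition.

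By Theorem 5(c), $O(\log S)$ such groups, with arbitrary positive wind strengths, tolerate a corruption rate that does not depend on the size of the grid.

## F LIMITATIONS AND FUTURE WORK

For generic laws, efficient decoding at a constant corruption rate needs logarithmically many actions. With a constant number of actions, we prove it only for local or random laws. We do not know whether the guarantees of Theorems 1 and 2 can be attained efficiently in general.

The noise amplification $\sqrt\Lambda$ in Theorem 4 is quasi-polynomial when $1/\sigma$ is polynomial. The decoder can compute the actual factor $\|Q^{-1}\|^{1/2}$ before seeing any demonstrations, but we do not prove a polynomial bound on the number of demonstrations.

Program (5) is large, so a practical implementation would need a first-order method. Our results also assume finite state spaces and data at every uncorrupted site.
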